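# On-The-Fly Solving for Nested Solitaire Parity Games in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** While a parity game is being explored, some vertices already have a winner that no further exploration can change. Laveaux, Wesselink and Willemse characterised these vertices. We ask what it costs to know them after every exploration step, and answer this for nested solitaire games, in which only one player has choices inside each strongly connected component. Such games suffice for model checking CTL and CTL\*. For explicitly represented games of this kind with polynomially bounded priorities, we give a deterministic algorithm that announces every winner at the earliest possible step, in any exploration order, in total time $m^{1+o(1)}$ for $m$ steps. On other parity games it is a sound partial solver. Its main ingredient detects the first cycle with an even least priority in a growing graph in time $m^{1+o(1)}$, whereas treating $d$ priorities separately takes $d\cdot m^{1+o(1)}$.

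## 1 Introduction

Many verification problems reduce to finding the winner of a vertex in a parity game. The game is usually generated from a specification, and generating it can be more expensive than solving it. It therefore pays to solve the explored part along the way.

Laveaux, Wesselink and Willemse [16] determined what can be concluded from such an *incomplete* game. A player wins a vertex in all extensions exactly when she wins it inside her *safe set*. This fixes, for each vertex, the earliest step at which its winner can be announced. Their tool does not aim for that step: it calls a solver intermittently, under a time budget. The solver with the least overhead in their experiments is *solitaire winning cycle* detection. It is incomplete even on one-player games, since it only recognises cycles on which all priorities have the same parity.

In this paper, we ask whether a solver that is *complete* for solitaire games can be kept up to date after *every* step, at about the cost of solving the final game once. Solving from scratch after each step takes quadratic time. Solving whenever the game has doubled in size is cheap, but may double the number of steps taken. That delay matters when single steps are expensive, or when decided vertices are used to prune the exploration.

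We answer the question positively, and for the larger class of *nested solitaire* games [2]. This class contains the model checking games of the fragment $L_2$ of the modal $\mu$-calculus, into which CTL and CTL\* can be translated [2,10]. For an explicit exploration of $m$ steps with priorities below $d$, we maintain the decided vertices of both players exactly, in deterministic total time $m\cdot(m+d)^{o(1)}$ (see Theorem 2). The exploration order is arbitrary and may depend on the output. The algorithm remains sound on games outside the class.

There are two obstacles. The player who has the choices needs to find one winning cycle, and the obvious method maintains strongly connected components once per priority. We remove this factor $d$ (see Theorem 1). The player without choices needs all reachable cycles to be winning and all escapes to be closed. Her graph gains edges by exploration and loses vertices as they are decided, so neither incremental nor decremental algorithms apply directly. We simulate the exploration by deletions in a fixed switching network (see Proposition 1).

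*Related Work.* Static solitaire games can be solved in time $O(m\log d)$ by divide and conquer on the priorities [13,15], following Tarjan [20]. For growing graphs, the best tool we know is the almost-linear algorithm for strongly connected components of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [6]. It finds the first winning cycle in time $d\cdot m^{1+o(1)}$. Stanford and Veanes [19] detect the vertices that can no longer reach an incomplete or accepting vertex in logarithmic amortised time, without priorities or deletions. Couvreur's emptiness check [9] relies on depth-first order, and local solvers such as [12,17] direct the exploration themselves. We know of no earlier subquadratic bound for following an arbitrary exploration of a nested solitaire game exactly.

We use data structures from [3,6] as black boxes. The potential function in Section 3.1 adapts the interior point methods of [4,6,7]. The closest technique is that of Liu [18], who uses the flow on auxiliary edges to select a small set of vertices for a recursive shortest path computation. We also use Fenwick's indexing scheme [11], the networks of Clos [8], and the pruning of components under deletions, as in [5].

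*Structure of the paper.* Section 2 fixes notation and states the results we rely on. Section 3 detects winning cycles in growing graphs, and Section 4 deals with the player who has no choices. Section 5 combines the two into a solver.

## 2 Preliminaries

A *parity game* $G=(V,E,p,(V_\Diamond,V_\square))$ is a finite directed graph with priorities $p:V\to\mathbb N$, whose vertices are divided between the players $\Diamond$ (even) and $\square$ (odd). We write $\alpha$ for a player, $\bar\alpha$ for her opponent, and $vE$ for the successors of $v$. The owner of the current vertex chooses the next one, and loses if there is none. An infinite play is won by the player whose parity is that of the least priority seen infinitely often. Each player has one positional strategy that wins from all vertices she can win [21].

A *cycle* is a closed walk with at least one edge. It is an *$\alpha$-cycle* if its least priority has the parity of $\alpha$. A *component* is a strongly connected component, and an edge is *internal* if its endpoints lie in the same component.

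*Incomplete games.* Following [16], an *incomplete game* is a pair $\mathcal G=(G,I)$, where $I\subseteq V$ holds the *incomplete* vertices, which may still receive successors.

**Definition 1.** An *exploration* starts from the empty game. Each *step* does one of the following:

- it adds an incomplete vertex, with its owner and priority;
- it adds an edge from an incomplete vertex to an existing vertex;
- it removes a vertex from $I$.

An *extension* of $\mathcal G$ is the result of zero or more further steps.

Let $W_\alpha(\mathcal G)$ be the set of vertices from which $\alpha$ has a strategy whose plays are all won by $\alpha$ and avoid $V_{\bar\alpha}\cap I$. This is the set $W_\alpha$ of [16, Theorem 1], and it consists of the vertices that $\alpha$ wins in every extension. Indeed, such a strategy remains valid in all extensions. Conversely, it is the only way to win once all vertices of $V_{\bar\alpha}\cap I$ get an edge to a fresh sink owned by $\alpha$. In particular, $W_\alpha(\mathcal G)$ only grows during an exploration.

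**Definition 2 (See [2]).** A component $X$ is *solitaire* if there is a player each of whose vertices in $X$ has at most one successor in $X$. A game is *nested solitaire* if all its components are solitaire.

This property passes to subgraphs. It therefore holds throughout an exploration if it holds at the end.

*Example 1.* Consider the following game, with $I=\{u_3,u_5\}$.

| vertex | $u_0$ | $u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ |
|---|---|---|---|---|---|---|
| owner | $\square$ | $\square$ | $\Diamond$ | $\square$ | $\Diamond$ | $\Diamond$ |
| priority | 0 | 1 | 2 | 2 | 2 | 3 |
| successors | $u_0,u_1,u_2$ | $u_0$ | $u_3,u_4$ | $u_0$ | $u_5$ | none |

Both players have choices, but the game is nested solitaire. No vertex is decided. Adding the edge $(u_5,u_4)$ puts all vertices except $u_3$ into $W_\Diamond$. The solitaire solver of [16] finds none of them, since the new cycle contains an odd priority. ∎

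*Conventions.* We consider explorations of $m$ steps with priorities below $d$, and put $N=m+d$. Logarithms are binary, and every $N^{o(1)}$ is a function of $N$ alone. We may assume that $N$ is sufficiently large. We may also assume that a data structure knows $N$ and the number of operations it will receive: otherwise we rebuild it whenever one of these doubles, which costs a factor $O(\log N)$.

*Dynamic graph algorithms.* Fix $\kappa=N^{o(1)}$, with $\kappa\ge1$, such that the next two facts hold for all graphs with at most $N^2+1$ edges.

**Fact 1 ([6, Theorem 1.8] and [3, Theorem 1.8]).** The components of a directed graph can be maintained explicitly and deterministically in total time $\kappa M$, both under $M$ edge insertions, and under edge deletions from a graph with $M$ edges.

Under insertions we can also list each edge when it becomes internal. For this we keep a list of incident edges per component and scan the shorter list at every merge, at a cost of $O(\log N)$ per edge.

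A *circulation* assigns real numbers, of either sign, to the edges, so that inflow equals outflow at every node. The next fact is the min-ratio cycle solver of [6], with its step size tied to its accuracy.

**Fact 2 ([6, Definition 3.7 and Theorem 3.8]).** Let $0<q,\varepsilon<1$. Consider a graph receiving at most $M$ edges, each with a *length* $\ell_e>0$ and a *gradient* $g_e$, where $\ell_e$, $1/\ell_e$ and $|g_e|$ are at most $2^{\operatorname{polylog}M}$. Write $\|\Delta\|=\sum_e\ell_e|\Delta_e|$. There is a deterministic data structure that implicitly maintains a circulation $f$, with $f_e=0$ on a newly inserted edge. Its operation *Improve* has one of two outcomes.

- It *succeeds*, and adds to $f$ a circulation $\Delta$ with $g^\top\Delta\le-q\varepsilon$ and $\|\Delta\|\le\varepsilon$. It then reports some edges with their flow, including every edge whose flow has changed by more than $\varepsilon/\ell_e$ since it was inserted or last reported. The lengths and gradients of the reported edges may now be changed.
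- It *fails*, which certifies that no nonzero circulation satisfies $g^\top\Delta\le-\kappa q\|\Delta\|$.

The total time for $J$ calls, including all insertions, reports and changes, is $O(\kappa(M+J/q))$.

As in [6], numbers are stored with polylogarithmically many bits. We calculate with exact values; our estimates leave room for rounding.

*Degree reduction.* A graph is *thin* if it has no loops and all in- and out-degrees are at most two. A growing graph is made thin as follows. Every vertex $v$ has pointers $\mathit{out}(v)$ and $\mathit{in}(v)$, both initially $v$. To insert $(v,w)$, take fresh vertices $a,b$, insert the three edges
$$\mathit{out}(v)\to a\to b\to\mathit{in}(w),$$
and set $\mathit{out}(v):=a$ and $\mathit{in}(w):=b$. Walks between original vertices correspond to the original walks, and every cycle contains an original vertex.

## 3 Winning Cycles in Growing Graphs

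In this section it is convenient to place priorities on edges. The vertices of a graph are the endpoints of its edges.

**Definition 3.** In a *labelled graph* $H$ with $D$ levels, every edge $e$ has a *level* $\lambda(e)\in\{0,\dots,D-1\}$, and some edges are *marked*. A cycle is *good* if one of its edges of least level is marked; such an edge is a *witness*. The subgraph $H_{\ge c}$ keeps all vertices of $H$ and the edges of level at least $c$.

Give each edge of a game the priority of its source, and mark it if that priority has the parity of $\alpha$. Then the good cycles are the $\alpha$-cycles. Degree reduction preserves good cycles if the middle edge inherits the level and the mark, and the other two edges are unmarked and have level $D-1$.

A static algorithm can divide the levels into windows and give each edge to the one window in which it stops being internal. In a growing graph that window changes, and an edge may pass through all of them. We will see that a window only needs a set of vertices that we call a *cover*, and that covers of small total size exist as long as there is no good cycle. We first show how to find such sets without knowing the future.

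### 3.1 Online Cuts

A *network* is a directed graph with two nodes $s\ne t$, in which every edge is *hard* or *soft*, and all edges leaving $s$ are soft. A *soft cut* is a set of nodes that contains $s$ but not $t$, and that is left by soft edges only. Its *size* is the number of edges leaving it.

**Lemma 1.** Let $h\ge2$, $\Lambda\ge1$ and $\max(8,h\Lambda)\le M\le N^2$. For a network receiving at most $M$ edges, we can maintain a growing set $C$ of soft edges, in total time $Mh^2\Lambda N^{o(1)}$, such that after every insertion:

1. every simple path from $s$ to $t$ with at most $h$ soft edges contains an edge of $C$;
2. if the network has $M'$ edges and a soft cut of size $B$, then
$$|C|\le16\kappa h^2B+\frac{56\kappa M'\log N}{\Lambda}.$$

*Proof.* Put $\theta=1/\log M\le1/3$, $\delta=M^{-2}$, $q=1/(2\kappa)$ and $\varepsilon=q/500$. Let $\Lambda_e=\Lambda$ for soft edges and $\Lambda_e=0$ for hard edges. For $x>-\delta$, define
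$$b(x)=\theta^{-1}(x+\delta)^{-\theta}+\frac{x+\delta}{M},\qquad \phi_e(x)=b(x)+\Lambda_ex^2.$$
Add an auxiliary edge $e_0=(t,s)$. The potential of a circulation $f$ is
$$\Phi(f)=-4h\Lambda f_{e_0}+\sum_{e\ne e_0}\phi_e(f_e).$$

We run the structure of Fact 2. Edge $e_0$ has length $1$ and gradient $-4h\Lambda$. For any other edge, let $\bar f_e$ be its last reported flow, initially $0$. We put $y_e=\bar f_e+\delta$ and
$$\ell_e=y_e^{-1-\theta}+\Lambda_e,\qquad g_e=\phi_e'(\bar f_e)=-y_e^{-1-\theta}+\frac1M+2\Lambda_e\bar f_e.$$
After each insertion we call *Improve* until it fails. A soft edge enters $C$ when it is first reported with flow at least $1$. It stays in the network.

We claim that $f_e>-\delta$ for all $e\ne e_0$, and that after $M'$ insertions and $J$ successful calls,
$$\Phi(f)\le5M'\log M-Jq\varepsilon/2.\tag{1}$$
An insertion preserves the claim, since $\phi_e(0)=4\log M+M^{-3}$. Before treating a call, we derive some bounds from the claim.

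*Bounds on the flow.* Take a soft cut of size $B$. By flow conservation, $f_{e_0}$ exceeds the total flow on the $B$ leaving edges by at most $M\delta$. Moreover, $\Lambda x^2-4h\Lambda x\ge-4h^2\Lambda$ for all $x$, and $4h\Lambda M\delta\le4$. Hence
$$\Phi(f)\ge\sum_{e\ne e_0}b(f_e)-4h^2\Lambda B-4.\tag{2}$$
The function $b$ is positive. Applying (1) and (2) to the cut $\{s\}$ therefore gives $b(f_e)\le5M\log M+4M^3+4\le M^4$. It follows that
$$M^{-4\log M}\le f_e+\delta\le M^5.$$
The same bounds hold for $y_e$, since $\bar f_e$ is an earlier value of $f_e$. So the lengths and gradients are within the range of Fact 2, and $y_e^{-\theta}\ge1/32$.

*A successful call.* Let $\Delta$ be the circulation added, let $e\neq e_0$, and let $x$ lie between $f_e$ and $f_e+\Delta_e$. Then
$$|x-\bar f_e|\le2\varepsilon/\ell_e\le64\varepsilon y_e\le y_e/4.$$
In particular, $x>-\delta$. Between $x$ and $\bar f_e$ we have $0<b''\le(1+\theta)(3y_e/4)^{-2-\theta}\le3y_e^{-2-\theta}$. Therefore
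$$|\phi'_e(x)-g_e|\le192\varepsilon y_e^{-1-\theta}+4\varepsilon\Lambda_e/\ell_e\le192\varepsilon\ell_e,$$
where we use $\ell_e\ge1$ for soft edges. By the mean value theorem,
$$\Phi(f+\Delta)-\Phi(f)\le g^\top\Delta+192\varepsilon\|\Delta\|\le-q\varepsilon+192\varepsilon^2\le-q\varepsilon/2.$$
This proves the claim.

*Size and time.* For $M'\ge1$, inequalities (1) and (2) give
$$J\varepsilon\le4\kappa\,(7M'\log M+4h^2\Lambda B).$$
With $B\le M$ this bounds the number of calls, and hence the running time. Soft edges have length at least $\Lambda$, so one call changes their flows by at most $\varepsilon/\Lambda$ in total. The flow on each edge of $C$ has at some point moved from $0$ to at least $1$. Thus $|C|\le J\varepsilon/\Lambda$, and property 2 follows from $\log M\le2\log N$.

*Paths.* Suppose that a path violates property 1 when *Improve* fails. Let $\Delta$ send one unit along this path and $e_0$, and let $Y$ be the sum of $y_e^{-1-\theta}$ over the path. Its soft edges have $\bar f_e<1$. Since $h\Lambda\ge2$, we obtain
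$$g^\top\Delta\le-Y+1+2h\Lambda-4h\Lambda\le-(Y+h\Lambda+1)\le-\|\Delta\|.$$
This contradicts the failure, as $\kappa q=1/2$. ∎

The division by $\Lambda$ in property 2 is essential below. It allows us to enlarge the network whenever an edge enters $C$.

### 3.2 Covers

For a marked edge $e=(u,v)$ of a labelled graph $H$, let $\mathrm{Anc}(e)$ be the set of vertices that can reach $u$ in $H_{\ge\lambda(e)}$. Let $\mathrm{Desc}(e)$ be the set of vertices reachable from $v$ in that graph. These sets contain $u$ and $v$, respectively.

**Definition 4.** A set $P$ of vertices is a *cover* of $H$ if every marked edge $e$ satisfies $\mathrm{Anc}(e)\subseteq P$ or $\mathrm{Desc}(e)\subseteq P$.

A good cycle with witness $e$ lies in $\mathrm{Anc}(e)\cap\mathrm{Desc}(e)$. So every cover contains all good cycles.

**Lemma 2.** There is a $\gamma=N^{o(1)}$ with the following property. Let $H$ be a thin labelled graph with $D=2^k\le N^2$ levels, receiving at most $n\le N^{3/2}$ edges. In total time $nN^{o(1)}$ we can maintain a growing cover $P$ such that $|P|\le\gamma|P^*|$ for every cover $P^*$ of the current graph.

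*Proof.* We apply Lemma 1 with
$$h=2\lceil2\log N\rceil+2,\quad\Lambda=224\kappa h\log N,\quad\gamma=32\kappa h^3+4,\quad M=6h\gamma n.$$
These values satisfy its hypotheses, and $h\ge2(k+1)$.

*The network.* Apart from $s$ and $t$, its possible nodes are $(x,c)^-$ and $(x,c)^+$, for a vertex $x$ and a level $c$. For $c>0$, the *parent* of $(x,c)^\pm$ is $(x,c')^\pm$, where $c'$ is $c$ with its least significant one-bit cleared. The parent of $(x,0)^-$ is $s$, and that of $(x,0)^+$ is $t$.

A node is created when it is first needed, together with its chain of parents. Each node comes with one soft edge. This edge runs from the parent to the node for sign $-$, and from the node to the parent for sign $+$. A node is *expanded* once its soft edge is in $C$. We insert the following hard edges as soon as their conditions hold:

- $(u,c)^-\to(v,c)^+$, for every marked edge $(u,v)$ of level $c$;
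- $(w,c)^-\to(x,c)^-$, if $(x,c)^-$ is expanded and $(w,x)$ is an edge of $H_{\ge c}$;
- $(x,c)^+\to(w,c)^+$, if $(x,c)^+$ is expanded and $(x,w)$ is an edge of $H_{\ge c}$.

After each insertion into $H$, we pass the required network edges to Lemma 1 one at a time, until none is pending. The set $P$ consists of the vertices that have an expanded node. Thus $|P|\le|C|$.

*The set $P$ is a cover.* Let $e=(u,v)$ be marked. Suppose that $x_0x_1\dots x_l=u$ is a path in $H_{\ge\lambda(e)}$ with $x_0\notin P$. We walk backwards in the network from $(u,\lambda(e))^-$, through nodes $(x_i,c)^-$ with $c\le\lambda(e)$. If the current node is not expanded, we move to its parent. Otherwise $x_i\in P$, so $i>0$, and we move to $(x_{i-1},c)^-$. This walk ends in $s$ and avoids $C$.

Symmetrically, if $\mathrm{Desc}(e)\not\subseteq P$, then there is a path from $(v,\lambda(e))^+$ to $t$ that avoids $C$. Each of the two paths has at most $k+1$ soft edges, because $\lambda(e)$ has at most $k$ one-bits. By property 1 of Lemma 1, they cannot both exist.

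*A small cut.* Let $P^*$ be a cover. Call $(x,c)^-$ *exposed* if, in $H_{\ge c}$, vertex $x$ is reachable from a vertex outside $P^*$. Call $(x,c)^+$ exposed if, in $H_{\ge c}$, vertex $x$ can reach a vertex outside $P^*$. Let $Z$ consist of $s$, the exposed nodes of sign $-$, and the unexposed nodes of sign $+$.

No hard edge of the first kind leaves $Z$, because $P^*$ is a cover. No hard edge of the other two kinds leaves $Z$, by transitivity of reachability. So $Z$ is a soft cut.

The soft edge of a node leaves $Z$ only if the node is unexposed and its parent is exposed or is $s$ or $t$. The vertex $x$ of such a node is in $P^*$. Fix $x$ and the sign. There is a threshold $a$ such that exactly the levels below $a$ are exposed. If the soft edge at level $c>0$ leaves $Z$, and $2^i$ is the least significant one-bit of $c$, then $c$ is the unique multiple of $2^i$ in $[a,a+2^i)$. Including level $0$, this leaves at most $k+1$ levels. Hence $Z$ has size at most $h|P^*|$.

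*Size and time.* Let $\mu$ be the number of marked edges. Each has an endpoint in $P^*$, so $\mu\le4|P^*|$. A marked edge causes at most $h+1$ network edges. An expanded node causes at most $h+2$, as $H$ is thin. So the number of network edges, including pending ones, is at most $2h(\mu+|C|)$. After every insertion into the network, Lemma 1 gives
$$|C|\le16\kappa h^3|P^*|+\tfrac12(\mu+|C|),$$
and therefore $|C|\le\gamma|P^*|$.

The set of all vertices is a cover of size at most $2n$. By induction, we thus never request more than $2h(n+2\gamma n)\le M$ network edges. The time bound follows from Lemma 1. The remaining bookkeeping uses a dictionary of nodes and, for each vertex, a list of its expanded nodes, which is scanned when an incident edge arrives. ∎

### 3.3 Reducing the Number of Levels

The next lemma divides the number of levels by $K$, while the graph grows by a factor that does not depend on $K$. Put $\beta=8\gamma\log N=N^{o(1)}$.

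**Lemma 3.** Let $H$, $D$ and $n$ be as in Lemma 2, and let $K$ divide $D$. In total time $KnN^{o(1)}$ we can maintain a growing thin labelled graph $H'$ with $D/K$ levels, such that after every insertion:

1. $H'$ has a good cycle if and only if $H$ has one;
2. if $H$ has no good cycle, then $H'$ has at most $\beta n$ edges.

*Proof.* Let $a_j=jD/K$ for $0\le j\le K$. For $j<K$, let $H^j$ consist of the internal edges of $H_{\ge a_j}$, where only edges of level below $a_{j+1}$ keep their marks. These graphs grow, and we maintain them by Fact 1. Lemma 2 provides a growing cover $P_j$ of each $H^j$.

Let $H'$ be the disjoint union, over $j$, of the subgraphs of $H^j$ induced by $P_j$. An edge $e$ in the $j$-th part gets the level
$$\lambda'(e)=\min(\lambda(e)-a_j,\;D/K-1).$$
If $e$ is marked in $H^j$, then $\lambda'(e)=\lambda(e)-a_j$. Hence an edge $e'$ in the same part satisfies $\lambda'(e')\ge\lambda'(e)$ exactly when $\lambda(e')\ge\lambda(e)$. So a good cycle of $H'$ is good in $H$. Conversely, a good cycle of $H$ whose witness has a level in $[a_j,a_{j+1})$ is a good cycle of $H^j$. It lies in $P_j$, and so it is good in $H'$. This proves property 1.

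Now assume that $H$ has no good cycle. Call a vertex *$j$-light* if its component in $H_{\ge a_{j+1}}$ has at most half as many vertices as its component in $H_{\ge a_j}$. The component of a vertex can only shrink as $j$ increases. So each vertex is $j$-light for at most $\log(2n)$ values of $j$.

We claim that the $j$-light vertices form a cover of $H^j$. Otherwise, some marked edge $e=(u,v)$ of $H^j$ has vertices $x\in\mathrm{Anc}(e)$ and $y\in\mathrm{Desc}(e)$ that are not $j$-light, where both sets are taken in $H^j$. All edges of $H^j$ are internal, so $x$ and $y$ lie in one component $X$ of $H_{\ge a_j}$. Their components in $H_{\ge a_{j+1}}$ both contain more than half of $X$, and therefore coincide. Thus $y$ reaches $x$ using only levels at least $a_{j+1}>\lambda(e)$. Then
$$u\to v\rightsquigarrow y\rightsquigarrow x\rightsquigarrow u$$
is a good cycle, a contradiction.

It follows that $\sum_j|P_j|\le\gamma\cdot2n\log(2n)$. Since $H'$ is thin, its number of edges is at most twice this bound, and so at most $\beta n$. ∎

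We conclude this section by iterating the reduction.

**Theorem 1.** Let $H$ be a labelled graph with levels below $N$, receiving $n\le N$ edges. There is a deterministic algorithm with total time $nN^{o(1)}$ that explicitly maintains the set of vertices whose component contains a good cycle.

*Proof.* We first build a *detector*, which only reports the first good cycle. Put
$$r=\left\lceil\sqrt{\log N/\log\beta}\,\right\rceil,\qquad K=2^{\lceil(\log N)/r\rceil},\qquad D=K^r.$$
Then $N\le D\le2^rN\le N^2$. Since $r\to\infty$, we have $K=N^{o(1)}$. Also, $\beta^r\le\beta\cdot2^{\sqrt{\log N\log\beta}}=N^{o(1)}$.

Let $H_0$ be the thin version of $H$, with $D$ levels. For $i<r$, obtain $H_{i+1}$ from $H_i$ by Lemma 3. We allow $H_i$ at most $3n\beta^i\le N^{3/2}$ edges. If $H_{i+1}$ exceeds its allowance, then $H_i$ has a good cycle by property 2. By property 1 so does $H$, and we report this. Otherwise, $H$ has a good cycle exactly when $H_r$ has one. The graph $H_r$ has a single level, so this happens exactly when one of its marked edges is internal, which Fact 1 detects. The total time is $rK\beta^rnN^{o(1)}=nN^{o(1)}$. By doubling, a detector that has received $n'$ edges has used time $n'N^{o(1)}$.

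To continue after the first good cycle, we maintain the components of $H$. A component is *flagged* if it contains a good cycle. Every unflagged component has its own detector, which receives its internal edges. When the detector reports, we flag the component and discard the detector.

Suppose that several components merge. If one of them is flagged, we flag the others and discard their detectors. Otherwise, we keep the detector with the most edges, and give it the edges of the other detectors and the newly internal edges. An edge changes detector only when the number of internal edges of its component at least doubles. So the detectors receive $O(n\log N)$ edges in total. ∎

## 4 Threats in Partially Known Graphs

We now consider graphs with a set of *targets*, which will stand for vertices whose moves are not yet fixed.

**Definition 5.** A *target graph* starts empty and changes by four operations:

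- creating a vertex, which is a target;
- adding an edge that leaves a target;
- *demoting* a target to an ordinary vertex;
- deleting a vertex.

A vertex is *live* if it can reach a target, and *frozen* otherwise.

A frozen vertex stays frozen, since no vertex that it reaches can gain an edge. To maintain the live vertices we use a classical switching network, whose construction we recall.

**Lemma 4 (See [8]).** For every $n$, we can construct in time $n2^{O(\sqrt{\log n})}$ an acyclic graph with at least $n$ inputs and $n$ outputs that has the following property. Any sequence of requests, each naming an unused input and an unused output, can be served online by vertex-disjoint paths, in time $2^{O(\sqrt{\log n})}$ per request.

*Proof.* Fix $z\ge2$. We define $Q_k$ with $z^k$ inputs and $z^k$ outputs. The graph $Q_1$ is complete bipartite. For $Q_k$, take $2z-1$ copies of $Q_{k-1}$, and divide the inputs and the outputs into groups of $z$. Join every input of group $i$ to input $i$ of every copy. Join output $j$ of every copy to every output of group $j$.

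Consider a request from group $i$ to group $j$. At most $z-1$ copies have input $i$ in use, and at most $z-1$ have output $j$ in use. So some copy has both free, and we route through it recursively. This takes time $O(kz)$.

The number of edges satisfies $|Q_k|\le4z^{k+1}+2z|Q_{k-1}|$, so $|Q_k|=O(2^kz^{k+1})$. Take $k=\max(1,\lceil\sqrt{\log n}\,\rceil)$ and $z=2^k$. ∎

**Lemma 5.** The live vertices of a target graph can be maintained explicitly and deterministically under $n=O(N)$ operations, in total time $nN^{o(1)}$.

*Proof.* We first make the graph thin, letting $\mathit{out}(v)$ carry the target status of $v$. To add $(v,w)$, we create the fresh vertices $a$ and $b$, add the three edges, and demote $b$ and the previous $\mathit{out}(v)$. To demote $v$ we demote $\mathit{out}(v)$, and to delete $v$ we delete only $v$ itself. These operations are legal, and they preserve which original vertices are live.

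Next, we build a fixed graph $F$. It has a *cell* for each of the $O(n)$ vertices that may be created, and a root $\rho$ with edges to and from every cell. It also contains the graph of Lemma 4. Every cell has edges to two inputs of its own, and edges from two outputs of its own. We simulate the operations by deletions.

- To create a vertex, take an unused cell.
- To add $(x,y)$, route a path from an unused input of $x$ to an unused output of $y$. At each node of this path except the last, delete all outgoing edges that are not on the path.
- To demote $x$, delete its edges to $\rho$ and to its unused inputs.
- To delete $x$, delete all its outgoing edges.

The routed paths are vertex-disjoint, so none of them loses an edge, before or after it is routed. Hence every live vertex reaches $\rho$ in $F$. Conversely, a cell that is not a target can only be left along routed paths, which represent actual edges. A path to $\rho$ must meet a target, and up to the first one it represents a path of the target graph.

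So a vertex is live exactly when its cell lies in the component of $\rho$. Fact 1 maintains this component. ∎

Now let the vertices carry priorities, and fix a player $\alpha$. A vertex is *threatened* if it can reach a target or an $\bar\alpha$-cycle.

**Proposition 1.** The threatened vertices of a target graph can be maintained explicitly and deterministically under $n=O(N)$ operations, in total time $nN^{o(1)}$.

*Proof.* We maintain the live vertices by Lemma 5. The vertices that freeze in the same operation form a *batch*.

Every cycle is entirely live or lies within one batch. Indeed, consider the first moment at which a vertex of the cycle is frozen. That vertex will gain no edges, so its outgoing edges on the cycle are already present, and their endpoints are frozen too. Repeating this argument covers the whole cycle.

When a batch appears, we start the decremental structure of Fact 1 on the subgraph that it induces. Later deletions are passed on to this structure. We also *prune* it: as long as a component contains no edge, or has a least priority of the parity of $\alpha$, we remove a vertex of least priority from that component. Such a removal affects this structure only. A heap per component supports pruning with logarithmic overhead. The batches are disjoint, so the total time is $nN^{o(1)}$.

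Call the frozen vertices that survive pruning *anchors*. The component of an anchor contains an $\bar\alpha$-cycle. Conversely, pruning never removes a vertex of an $\bar\alpha$-cycle of the current target graph. The first such vertex to be removed would have the least priority of a component containing the cycle, and hence of the cycle itself, so this priority would have the parity of $\bar\alpha$. It follows that a vertex is threatened exactly when it can reach a live vertex or an anchor.

We maintain this last property with a second instance of Lemma 5. It receives the same vertices, edges and deletions, but we demote a vertex only when it is neither live nor an anchor. That condition is permanent. New edges leave live vertices, so all operations are legal. ∎

## 5 On-the-fly Solving

We now return to an exploration of an arbitrary parity game. Fix a player $\alpha$. The solver maintains a growing set $U_\alpha$ of vertices, initially empty, and two auxiliary graphs.

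*The solitaire graph.* The graph $S$ contains all edges leaving vertices of $\alpha$. In addition, an edge $(v,w)$ with $v\in V_{\bar\alpha}$ is inserted as soon as $v$ is complete and $vE\setminus U_\alpha=\{w\}$. Nothing is removed from $S$.

*The threat graph.* A vertex $v\in V_\alpha$ *commits* when one of its outgoing edges first becomes internal in $G$. We then fix one such edge $(v,\sigma(v))$ for good. The graph $T$ has vertex set $V\setminus U_\alpha$. Between these vertices, it contains the edges leaving vertices of $\bar\alpha$ and the edges $(v,\sigma(v))$. Its targets are the incomplete vertices of $\bar\alpha$ and the uncommitted vertices of $\alpha$. This is a target graph: a commitment adds an edge and then demotes its source, and a vertex that enters $U_\alpha$ is deleted.

*The rules.* After each step we apply the following rules, updating $S$ and $T$, until $U_\alpha$ is stable.

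- **(R1)** Add every vertex of $\alpha$ with a successor in $U_\alpha$, and every complete vertex of $\bar\alpha$ with all successors in $U_\alpha$.
- **(R2)** Add every vertex whose component in $S$ contains an $\alpha$-cycle.
- **(R3)** Add every vertex of $T$ that is not threatened.

Rule (R1) computes the safe attractor of [16], including the complete sinks of $\bar\alpha$.

*Example 2.* Take $\alpha=\Diamond$ in Example 1. Vertex $u_2$ has committed to $u_3$, which is a target, so $u_0$ and $u_1$ are threatened. When $(u_5,u_4)$ arrives, (R2) adds $u_4$ and $u_5$, and (R1) adds $u_2$. Deleting $u_2$ from $T$ removes the threat, and (R3) adds $u_0$ and $u_1$. ∎

**Lemma 6.** At all times, $U_\alpha\subseteq W_\alpha(\mathcal G)$.

*Proof.* Since $W_\alpha(\mathcal G)$ grows, we only need to check the rules. For each added vertex we give a strategy whose plays avoid $V_{\bar\alpha}\cap I$, and either enter the current $U_\alpha$ or are won by $\alpha$. For (R1) this is immediate.

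For (R2), player $\alpha$ follows a path in $S$ to an $\alpha$-cycle, and then repeats that cycle. The vertices of $\bar\alpha$ on this route are complete, and any deviation from it enters $U_\alpha$.

For (R3), player $\alpha$ follows $\sigma$. Until the play enters $U_\alpha$, it is a path in $T$ that meets no target. So its vertices of $\alpha$ are committed, and its vertices of $\bar\alpha$ are complete. Suppose that it never enters $U_\alpha$. If it is finite, then it ends in a sink of $\bar\alpha$. If it is infinite, then the vertices seen infinitely often form a reachable cycle of $T$, which must be an $\alpha$-cycle. ∎

**Lemma 7.** Suppose that $U_\alpha$ is stable, that $v\in W_\alpha(\mathcal G)$, and that all components of $G$ reachable from $v$ are solitaire. Then $v\in U_\alpha$.

*Proof.* Turn the vertices of $V_{\bar\alpha}\cap I$ into sinks of $\alpha$. Positional determinacy of the resulting game gives one positional strategy $\tau$ that witnesses membership for all vertices of $W_\alpha(\mathcal G)$. Its plays stay in $W_\alpha(\mathcal G)$.

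Let $R$ be the set of vertices of $W_\alpha(\mathcal G)\setminus U_\alpha$ that are reachable from $v$ in $G$, and suppose that $R\ne\emptyset$. Choose a component $X$ of $G$ that meets $R$, and from which no other component meeting $R$ is reachable. Put $Y=X\cap R$. Every move from $Y$ that is consistent with $\tau$ leads to $Y\cup U_\alpha$. Stability under (R1) now gives the following.

- Every $u\in Y\cap V_\alpha$ has $\tau(u)\in Y$.
- Every $u\in Y\cap V_{\bar\alpha}$ is complete and satisfies $\emptyset\ne uE\setminus U_\alpha\subseteq Y$.

Since $X$ is solitaire, there are two cases.

*Case 1: the vertices of $\bar\alpha$ in $X$ have at most one successor in $X$.* Then every vertex of $Y\cap V_{\bar\alpha}$ has exactly one successor outside $U_\alpha$, and the edge to it is in $S$. Following these edges and $\tau$, we find a cycle of $S$ inside $Y$. It is consistent with $\tau$, so it is an $\alpha$-cycle. This contradicts stability under (R2).

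*Case 2: the vertices of $\alpha$ in $X$ have at most one successor in $X$.* Let $u\in Y\cap V_\alpha$. The edge $(u,\tau(u))$ is internal, so $u$ has committed. Internal edges remain internal, so $\sigma(u)\in X$, and therefore $\sigma(u)=\tau(u)$. Hence $Y$ contains no target, and no edge of $T$ leaves it. All cycles of $T$ inside $Y$ are consistent with $\tau$, so they are $\alpha$-cycles. Thus no vertex of $Y$ is threatened, which contradicts stability under (R3).

We conclude that $R=\emptyset$, and so $v\in U_\alpha$. ∎

Our main result combines these lemmas with the data structures of the previous sections.

**Theorem 2.** There is a deterministic algorithm that follows any exploration of $m$ steps, with priorities below $d$, in total time $m\cdot(m+d)^{o(1)}$. It explicitly maintains growing sets $U_\Diamond$ and $U_\square$ such that, after every step and for both players $\alpha$:

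1. $U_\alpha\subseteq W_\alpha(\mathcal G)$;
2. $U_\alpha$ is closed under (R1), and contains every $\alpha$-cycle whose vertices all belong to $\alpha$;
3. $U_\alpha$ contains every vertex of $W_\alpha(\mathcal G)$ from which only solitaire components are reachable.

In particular, $U_\alpha=W_\alpha(\mathcal G)$ whenever $\mathcal G$ is nested solitaire.

*Proof.* We run the solver for both players. Properties 1 and 3 are Lemmas 6 and 7. Property 2 follows from stability under (R1) and (R2).

Fact 1, applied to $G$, yields the commitments. A counter for $|vE\setminus U_\alpha|$ at each vertex implements (R1) and finds the edges of $S$. The graph $S$ receives at most $m$ edges, so Theorem 1 implements (R2). The graph $T$ undergoes $O(m)$ operations, so Proposition 1 implements (R3). Each of these structures lists the vertices to be added, and each vertex enters $U_\alpha$ once. The total time is therefore $mN^{o(1)}$. ∎

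*Fatal attractors.* In [16], cycles of mixed parity are found by computing a fatal attractor [14] for each priority. If all vertices belong to $\Diamond$, the fatal attractor for an even priority $c$ consists of the vertices of priority $c$ that start an infinite path visiting $c$ infinitely often and no smaller priority. The solver of Theorem 2 does not maintain these sets. The following observation suggests that it has to avoid them.

**Proposition 2.** Suppose that membership in the fatal attractors can be maintained and queried in amortised time $m^{o(1)}$, over explorations of $m$ steps with priorities $O(m)$ in which all vertices belong to $\Diamond$. Then triangles in graphs with $m$ edges can be detected in time $m^{1+o(1)}$.

*Proof.* Take a simple undirected graph on $\{1,\dots,n\}$ without isolated vertices. For each vertex $v$, create $v_0,\dots,v_3$ with priority $2n+1$. Add $u_i\to v_{i+1}$ for all adjacent $u,v$ and all $i<3$. Then, for $v=1,\dots,n$ in turn, add a vertex $z_v$ of priority $2v$ and the edges $v_3\to z_v\to v_0$. At that moment all other vertices $z_u$ have smaller priority. So $z_v$ is in the fatal attractor for $2v$ exactly when $v$ lies on a triangle. The number of steps and queries is linear in the size of the graph. ∎

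We know of no such algorithm for triangles. The classical bound of Alon, Yuster and Zwick [1] is $m^{4/3+o(1)}$ even if matrices can be multiplied in almost-quadratic time.

## 6 Conclusion

The safe sets of [16] determine the earliest moment at which the winner of a vertex can be known. We have shown that, for nested solitaire games with polynomially bounded priorities, this moment can be met for all vertices at a subpolynomial amortised cost per exploration step. This holds for every exploration order.

The result is asymptotic and concerns explicit graphs. The factor $N^{o(1)}$ inherited from the flow data structures is large, and we have not implemented the algorithm. It would be interesting to find a combinatorial proof of Lemma 2, and to learn whether the rules of Section 5 make a useful partial solver in the symbolic setting.
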